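# A Sharp Threshold between Consensus and Polarization for Coevolving Actions and Opinions on Random Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which equilibrium the coevolutionary model of actions and opinions selects from a uniformly random initial state. The $n$ agents are identical, either all coordinating or all anti-coordinating, and neither action has an intrinsic advantage. They exchange opinions on a symmetric two-community stochastic block model of mean degree $d$, where $(\log n)^{c_0}\le d=o(n)$ and $c_0>2$. They observe a mixture of their neighbors' actions and the population average. The activation sequence is fixed in advance, begins with one pass through the population, and has polynomially bounded gaps. We identify two explicit gains, one for consensus and one for polarization. If one gain is positive and exceeds the other, the dynamics converge with high probability to the corresponding pattern, and its two regions of attraction are half-spaces up to vanishing volume. Hence coordinating agents reach consensus whenever the communities are linked. Anti-coordinating agents who observe only the population average split exactly along assortative communities once congestion passes an explicit threshold, even where consensus is a strict equilibrium. If both gains are negative and activation is cyclic, neither pattern appears in any fixed number of passes.

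## 1 Introduction

Opinion dynamics [1] and network games [2] describe what people think and what they do. The coevolutionary framework of [3], [4] joins the two. Each agent holds a binary action and a continuous opinion. It revises both by weighing the actions it observes, the opinions it hears, and its own consistency. Liang, Ye, Zino and Xia [5] extended the framework to anti-coordinating agents, who are persuaded by the opinions of others but avoid crowded actions.

The question behind [4], [5] is whether a population ends in consensus or in polarization. Those papers give conditions for each kind of equilibrium to exist, and sufficient conditions for reaching it. The effect of a committed minority is studied in [6]. These results do not say which outcome is typical, and the two kinds of equilibria often coexist. The regions of attraction in [5, Theorems 2, 3 and 7] require either that all opinions be positive or that every opinion agree in sign with its holder's action. Each requirement leaves a fraction $2^{-n}$ of the state space.

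In this paper, we find the outcome for all but a vanishing fraction of the state space, on random networks with two communities and for activation sequences that begin with one pass. There are three contributions.

First, we show that two explicit gains select the outcome, provided that one of them is positive and exceeds the other. The regions of attraction are then asymptotically two half-spaces. Second, we deduce that coordinating agents reach consensus however pronounced the communities are, as long as they are linked. Third, for anti-coordinating agents we find a sharp threshold between consensus and polarization in two basic scenarios. It lies strictly inside the range where consensus is an equilibrium. We also show that, under cyclic activation, two negative gains rule out fast ordering.

The closest techniques concern models with actions only. Gheissari, Newman and Stein [7] proved that zero-temperature Ising dynamics on a dense Erdős–Rényi graph reach unanimity from a random start. We borrow their idea of settling the outcome during a short initial period while revealing edges gradually. Synchronous majority dynamics on sparser graphs are studied in [8]–[10], and asynchronous dynamics with biased private signals in [11]. Majority dynamics on block models resampled at each step are studied in [12]. Linear averaging [13] and hill-climbing [14] are known to reveal planted communities.

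Our setting has a fixed graph whose degree may be polylogarithmic, two competing patterns, and a continuous variable that carries each agent's influence back to it. We handle this echo with a reaction term, in the spirit of [15].

Section 2 collects notation and tools, and Section 3 presents the model. Section 4 states the main theorem. Sections 5 and 6 treat coordinating and anti-coordinating agents, and Section 7 concludes. The main proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

We write $\mathbf 1$ for the all-ones vector, $\bar x$ for the average of the entries of $\mathbf x$, and $L=\log n$. An event holds *with high probability* (w.h.p.) if its probability tends to $1$ as $n\to\infty$. The positive constants $c,C$ depend only on the fixed parameters. The symbol $\eta$ denotes a deterministic positive sequence tending to $0$. All three may change from line to line.

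### 2.2 Probabilistic Tools

We use the inequalities of Hoeffding, Bernstein, Azuma, Doob and Dvoretzky–Kiefer–Wolfowitz (DKW), and the following three facts.

- **(P1)** For a real random variable $V$ and $a>0$, $\ \mathbb P(|V|\le a)\le Ca\int_{|\theta|\le 1/a}|\mathbb E e^{\mathrm i\theta V}|\,d\theta$ [16].
- **(P2)** Let an $n\times n$ matrix have independent centered entries bounded by $1$, with variances summing to at most $2d$ in every row and column, where $d\ge L$. Then its spectral norm is at most $C\sqrt{dL}$ w.h.p. [17].
- **(P3)** Let $N$ count the occurrences among finitely many adapted events, and let $N'$ be the sum of their conditional probabilities. Then $N\le 2N'+2L$ with probability at least $1-n^{-2}$, because $\mathbb E\,e^{N-(e-1)N'}\le1$.

## 3 Model

### 3.1 Update Rule

Agent $i\in\{1,\dots,n\}$ has state $z_i=(x_i,y_i)\in\mathcal A=\{-1,1\}\times[-1,1]$, consisting of an action and an opinion. Opinions are exchanged through a row-stochastic matrix $W$, and actions are observed through a row-stochastic matrix $A$. The parameters $\lambda,\beta\in(0,1)$ are common to all agents. The agents are coordinating if $\varepsilon=+1$ and anti-coordinating if $\varepsilon=-1$.

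We take the update rule of [5, Proposition 1], with no advantage for either action ($\alpha=0$ there). After division by $2\lambda\beta(1-\lambda)$, its discriminant is
$$
\delta_i(\mathbf z)=(W\mathbf y)_i+\varepsilon\kappa\,(A\mathbf x)_i,\qquad \kappa=\frac{1-\beta}{2\beta(1-\lambda)}. \tag{1}
$$
An agent that is active at time $t$ sets
$$
x_i(t+1)=\operatorname{sgn}\delta_i(\mathbf z(t)),\qquad y_i(t+1)=(1-\lambda)(W\mathbf y(t))_i+\lambda x_i(t+1), \tag{2}
$$
and keeps its action if $\delta_i=0$. Inactive agents do not change.

An equilibrium with action vector $\mathbf v$ must equal $\mathbf z^{\mathbf v}=(\mathbf v,\mathbf y^{\mathbf v})$, where $\mathbf y^{\mathbf v}=\lambda(I-(1-\lambda)W)^{-1}\mathbf v$. It is *strict* if $v_i\delta_i>0$ for all $i$. It is a *consensus* if $\mathbf v=\pm\mathbf 1$, in which case $\mathbf y^{\mathbf v}=\mathbf v$. It is *polarized* if both actions occur and every opinion has the sign of its holder's action.

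### 3.2 Network and Activation

**Assumption 1 (Two communities).** Fix $\mu\in[-1,1]$, $\rho\in[0,1]$ and $c_0>2$. Let $L^{c_0}\le d=o(n)$ and $p=d/n$. The labels $\sigma_i\in\{-1,1\}$ are independent and uniform. Given the labels, the edges $g_{ij}=g_{ji}$, $i\ne j$, are independent Bernoulli variables with mean $p_{ij}=p(1+\mu\sigma_i\sigma_j)$, and $g_{ii}=0$. The layers are
$$
w_{ij}=\frac{g_{ij}}{\sum_l g_{il}},\qquad A=\rho W+\frac{1-\rho}{n}\mathbf 1\mathbf 1^\top. \tag{3}
$$

W.h.p. no agent is isolated, so $W$ is well defined.

**Assumption 2 (Activation).** The sets of active agents are deterministic. The first $n$ steps activate the agents one at a time, each exactly once. Every agent is active in every window of $T$ steps, where $T$ is bounded by a fixed power of $n$.

The cyclic order $1,\dots,n,1,\dots,n,\dots$ satisfies Assumption 2 with $T=n$. Simultaneous activations are allowed after the first pass.

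### 3.3 Discussion of the Model

The communities are assortative if $\mu>0$ and disassortative if $\mu<0$. The choice $\rho=1$ gives $A=W$, the setting of the polarization results in [5]. The choice $\rho=0$ describes a shared facility: agents talk to their acquaintances but experience the congestion caused by everyone. No agent observes the labels. Since $W$ is not symmetric, we prove convergence directly, without the potential-game results of [4], [5].

## 4 Regions of Attraction

Let $\nu$ be the uniform probability measure on $\mathcal A$, and measure volume in $\mathcal A^n$ by $\nu^{\otimes n}$. For a given network and activation sequence, let $\Omega(\mathbf v)$ be the set of initial states from which $\mathbf z(t)\to\mathbf z^{\mathbf v}$. Define the *gains*
$$
\gamma_{\rm c}=\lambda+\varepsilon\kappa,\qquad \gamma_{\rm p}=\mu(\lambda+\varepsilon\kappa\rho), \tag{4}
$$
and the *scores*
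$$
\Sigma_{\rm c}=\sum_i\big(y_i(0)+\varepsilon\kappa x_i(0)\big),\qquad \Sigma_{\rm p}=\mu\sum_i\sigma_i\big(y_i(0)+\varepsilon\kappa\rho\, x_i(0)\big). \tag{5}
$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\mathbf z(0)$ be uniform on $\mathcal A^n$ and independent of the network.*

1. *If $\gamma_{\rm c}>\max\{\gamma_{\rm p},0\}$, put $\mathbf v=\operatorname{sgn}(\Sigma_{\rm c})\,\mathbf 1$.*
2. *If $\gamma_{\rm p}>\max\{\gamma_{\rm c},0\}$, put $\mathbf v=\operatorname{sgn}(\Sigma_{\rm p})\,\boldsymbol\sigma$.*

*In either case, w.h.p. $\mathbf x(t)=\mathbf v$ for all $t\ge n+T$, and $\mathbf z(t)$ converges to the strict equilibrium $\mathbf z^{\mathbf v}$. In case 2 this equilibrium is polarized, with $v_iy_i^{\mathbf v}=\lambda/(1-(1-\lambda)\mu)+o(1)$ uniformly in $i$.*

*Consequently, the symmetric difference between $\Omega(\pm\mathbf 1)$ and $\{\pm\Sigma_{\rm c}>0\}$ in case 1, or between $\Omega(\pm\boldsymbol\sigma)$ and $\{\pm\Sigma_{\rm p}>0\}$ in case 2, has volume tending to $0$ in probability.*

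*Proof.* See Appendices A–C. ∎

**Remark 1.** To leading order, the gains are the eigenvalues of the mean of $\lambda W+\varepsilon\kappa A$ along $\mathbf 1$ and $\boldsymbol\sigma$. The difficulty is that both patterns start with amplitude $n^{-1/2}$, while each agent sees noise of order $d^{-1/2}$. A pattern must grow by a factor $\sqrt{n/d}$ before it dominates an individual decision. Appendix A computes the average response of an agent accurately enough to follow this growth. Appendix B shows that one pattern wins within $o(n)$ steps, and Appendix C shows that it then reaches every agent.

## 5 Results for Coordinating Agents

**Corollary 1.** *Let Assumptions 1 and 2 hold, with $\varepsilon=+1$ and $\mu<1$. Then the volume of $\Omega(\mathbf 1)\cup\Omega(-\mathbf 1)$ tends to $1$ in probability. If moreover $\mu>0$, then w.h.p. $\mathbf z^{\boldsymbol\sigma}$ and $\mathbf z^{-\boldsymbol\sigma}$ are strict polarized equilibria, and their regions of attraction have vanishing volume.*

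*Proof.* We have $\gamma_{\rm c}>\max\{\gamma_{\rm p},0\}$, so Theorem 1 gives the claims about volumes. By Bernstein's inequality, $W\boldsymbol\sigma=\mu\boldsymbol\sigma+o(1)$ entrywise. Hence $\mathbf y^{\boldsymbol\sigma}=a\boldsymbol\sigma+o(1)$ with $a=\lambda/(1-(1-\lambda)\mu)$. It follows that $\sigma_i\delta_i(\mathbf z^{\boldsymbol\sigma})=\mu(a+\kappa\rho)+o(1)>0$. ∎

## 6 Results for Anti-Coordinating Agents

### 6.1 Consensus and Polarization

**Corollary 2.** *Let Assumptions 1 and 2 hold with $\varepsilon=-1$, and consider either of the following scenarios:*

- *(a) $\rho=0$ and $\mu>0$, with $\kappa^*=\lambda(1-\mu)$;*
- *(b) $\rho=1$ and $\mu<0$, with $\kappa^*=\lambda$.*

*Start from a uniformly random state. If $\kappa<\kappa^*$, the population converges w.h.p. to a consensus. If $\kappa>\kappa^*$, it converges w.h.p. to a polarized equilibrium whose two camps are exactly the two communities.*

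*Proof.* In (a), $(\gamma_{\rm c},\gamma_{\rm p})=(\lambda-\kappa,\lambda\mu)$. In (b), $(\gamma_{\rm c},\gamma_{\rm p})=(\lambda-\kappa,|\mu|(\kappa-\lambda))$. Apply Theorem 1. ∎

**Remark 2.** In terms of the opinion weight, the threshold is $\beta^*=1/(1+2(1-\lambda)\kappa^*)$, with consensus above it. Consensus is a strict equilibrium exactly when $\kappa<1$; compare [5, Theorem 5]. Throughout $\kappa^*<\kappa<1$ it is therefore a strict equilibrium that is almost never reached. In scenario (a), any fixed $\mu>0$, however small, determines the final camp of every agent.

### 6.2 Negative Gains

If both gains are negative, which requires $\varepsilon=-1$, the fast selection of Theorem 1 does not occur.

**Theorem 2.** *Let Assumption 1 hold with $\gamma_{\rm c}<0$ and $\gamma_{\rm p}<0$. Let activation be cyclic, and let $\mathbf z(0)$ be uniform and independent of the network. For every fixed integer $q$,*
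$$
\max_{t\le qn}\frac1n\Big(|\mathbf 1^\top\mathbf x(t)|+|\boldsymbol\sigma^\top\mathbf x(t)|+|\mathbf 1^\top\mathbf y(t)|+|\boldsymbol\sigma^\top\mathbf y(t)|\Big)\to0\quad\text{in probability.}
$$

*Proof.* See Appendix D. ∎

## 7 Conclusion

On random networks with two communities, the larger of the gains (4) selects consensus or polarization whenever it is positive, and a linear statistic of the initial state selects the sign. The existence of an equilibrium, even a strict one, is a poor guide to this outcome.

We have not determined the outcome when the gains are equal, or the eventual outcome when neither is positive. The latter case includes anti-coordinating agents with $A=W$, $\mu\ge0$ and $\lambda<\kappa<1$. Independent random activation and mixed populations are also left open.

## Appendix A: The Response of the Next Agent

### A.1 Setting

Put $\tau=(L/\sqrt d)^{1/2}$, $k_\star=\lfloor\tau n\rfloor$, $h=\sqrt d/n$ and $p_{ss'}=p(1+\mu ss')$. Assumption 1 gives
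$$
\tau\to0,\qquad L\log d=o(\sqrt d),\qquad L=o(\tau d),\qquad \sqrt{L/d}=o(\tau). \tag{6}
$$

The joint law of the network and the initial state is invariant under relabeling. In Appendices A and B we may therefore take the order of the first pass to be uniformly random.

Let $U_k$ be the set of agents not activated in the first $k\le k_\star$ steps. Let $U_k^s$ be those with label $s$, and put $\pi_k^s=|U_k^s|/|U_k|$. Let $\mathcal F_k$ be generated by the labels, the initial state, the first $k$ activated agents, and all edges incident to them. Given $\mathcal F_k$, the next agent $j$ is uniform in $U_k$, and the edges inside $U_k$ keep their original law. We write $z'=(x',y')$ for its new state, $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$, and $\mathbb E_k^s=\mathbb E[\,\cdot\mid\mathcal F_k,\sigma_j=s]$.

Define $b_k=\varepsilon\kappa(1-\rho)\bar x(k)$ and
$$
\begin{gathered}
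X_k^s=h\sum_l(1+\mu s\sigma_l)x_l(k),\qquad Y_k^s=h\sum_l(1+\mu s\sigma_l)y_l(k),\\
H_k^s=Y_k^s+\varepsilon\kappa\rho X_k^s+\sqrt d\,b_k,\qquad M_k=\sqrt p+\sum_{s=\pm1}\big(|X_k^s|+|Y_k^s|\big).
\end{gathered} \tag{7}
$$
Note that $\sqrt d\,b_k=\varepsilon\kappa(1-\rho)(X_k^++X_k^-)/2$. Put $\varsigma^2=1/3+\kappa^2\rho^2$ and $G(a)=\operatorname{erf}(a/(\varsigma\sqrt2))$.

**Proposition 1.** *There is a nondecreasing process $I_k$ with $I_0=0$ such that, with $D_k=\min\{1,M_k+I_k\}$, w.h.p. for all $k\le k_\star$ and $s=\pm1$,*
$$
|\mathbb E_k^s x'-G(H_k^s)|+|\mathbb E_k^s(W\mathbf y(k))_j|\le\eta D_k, \tag{8}
$$
$$
I_{k+1}-I_k\le h\min\{1,CM_k+\eta I_k\}. \tag{9}
$$

The proof works with characteristic functions. Put
$$
\zeta(z)=(1,x,y),\qquad R=\operatorname{diag}(1,-1,-1),\qquad \phi_\omega(z)=e^{\mathrm i\omega\cdot\zeta(z)}-1\quad(\omega\in\mathbb R^3).
$$
Thus $\zeta(-z)=R\zeta(z)$. The function $\phi_\omega$ is periodic in $\omega$ under the $R$-invariant lattice $\{(a,a',0):a\pm a'\in2\pi\mathbb Z\}$. Let $\|\omega\|$ be the distance to this lattice, and put $m=m(\omega)=\sqrt d\min\{1,\|\omega\|\}$. Then $|\phi_\omega|\le Cm/\sqrt d$ and $m\ge\sqrt d\min\{1,|\omega_3|\}$. All frequencies below satisfy $|\omega|\le n^{11}$.

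Call $k$ *regular* if the following hold at all times up to $k$.

- **(R1)** Each set $\mathcal I=\{i:\sigma_i=s,\ x_i(0)=x,\ y_i(0)\le y_0\}$, $y_0\in[-1,1]$, contains a fraction $(1+y_0)/8+O(\sqrt{L/n})$ of $U_k$.
- **(R2)** Every agent has at most $4\tau d$ neighbors outside $U_k$.
- **(R3)** For all $s$ and $\omega$, $\ \sum_{l=1}^np_{s\sigma_l}\big(1-\cos(\omega\cdot\zeta(z_l(0)))\big)\ge cm^2$.

W.h.p. $k_\star$ is regular. Indeed, (R1) follows from DKW and (R2) from Bernstein's inequality. For $\|\omega\|\le1/2$, (R3) follows from $1-\cos a\ge a^2/4$ on $[-1,1]$, because the weighted second moments of $\zeta$ converge to $\operatorname{diag}(1,1,1/3)$. For $\|\omega\|\ge1/2$, the sum divided by $d$ has expectation $1-\cos\omega_1\cos\omega_2\,\sin(\omega_3)/\omega_3\ge c$. Hoeffding's inequality on a net of polynomial size then applies.

We stop all martingales at the first irregular time and consider only regular $k$. Then $|b_k|\le C\tau$. Each term in (R3) is $O(m^2/n)$, so (R3) survives the deletion of $o(n)$ terms.

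The next agent observes $\mathcal O=\sum_lg_{jl}\zeta(z_l(k))$. Its discriminant is $\ell(b_k)\cdot\mathcal O/\mathcal O_1$, where $\ell(b)=(b,\varepsilon\kappa\rho,1)$. Put $S_i(k)=\sum_{l\notin U_k}g_{il}\zeta(z_l(k))$. Given $\mathcal F_k$ and $j=i$, the characteristic function of $\mathcal O$ is
$$
\Psi_{k,i}(\omega)=e^{\mathrm i\omega\cdot S_i(k)}\prod_{l\in U_k\setminus\{i\}}\big(1+p_{il}\phi_\omega(z_l(0))\big). \tag{10}
$$
Let $\Psi_k^s$ be its average over $i\in U_k^s$. Since $|1+q(e^{\mathrm ia}-1)|^2=1-2q(1-q)(1-\cos a)$, (R2) and (R3) give
$$
|\Psi_{k,i}|\le e^{-cm^2},\qquad |\partial_{\omega_1}\Psi_{k,i}|\le Cd\,e^{-cm^2}. \tag{11}
$$

### A.2 Inversion and the Reaction Term

A *test function* is a complex function $\psi(x,y)$ that is smooth in $y\in[-2,2]$. Let $\|\psi\|$ be the largest supremum of its $y$-derivatives of orders $0,\dots,10$, and put $\psi^-(z)=\psi(-z)$.

Fix a smooth real cutoff $\chi=\chi\circ R$ on $\mathbb R^3$. It equals $1$ on $\{1/2\le u_1\le2,\ |u_2|,|u_3|\le u_1\}$ and has compact support in $\{|u_3|<2u_1\}$. Define
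$$
\psi_\pm(u)=\psi\big(\pm1,\pm\lambda+(1-\lambda)u_3/u_1\big),\qquad F_0=\chi\,\frac{\psi_++\psi_-}2,\qquad F_1=\chi\,\frac{\psi_+-\psi_-}2 .
$$
Write $F_a(u)=\int\hat F_a(\xi)e^{\mathrm i\xi\cdot u}d\xi$. Then $|\hat F_a(\xi)|\le C\|\psi\|(1+|\xi|)^{-10}$. For a function $f$ of the frequency and $|b|\le\kappa$, put
$$
\mathcal K_{\psi,b}[f]=\int_{|\xi|\le n}\Big(\hat F_0(\xi)f(\xi/d)+\hat F_1(\xi)\int_{n^{-10}\le|\theta|\le n^{10}}f\big(\xi/d+\theta\ell(b)\big)\frac{d\theta}{\mathrm i\pi\theta}\Big)d\xi. \tag{12}
$$

**Lemma 1.**

- *(a) Given $\mathcal F_k$ and $j$, the expectation of $\big|\psi(z')-\mathcal K_{\psi,b_k}[e^{\mathrm i\omega\cdot\mathcal O}]\big|$ is $O(n^{-5}\|\psi\|)$.*
- *(b) $|\mathcal K_{\psi,b}[f]|\le CL\|\psi\|\sup|f|$.*
- *(c) If $|f|\le me^{-cm^2}$, then $|\mathcal K_{\psi,b}[f]|\le C\|\psi\|$.*
- *(d) If $|\partial_{\omega_1}f|\le\sqrt d\,e^{-cm^2}$, then $|\mathcal K_{\psi,b}[f]-\mathcal K_{\psi,-b}[f]|\le C\|\psi\||b|$.*
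- *(e) $\mathcal K_{\psi^-,b}[f]=\mathcal K_{\psi,-b}[f\circ R]$.*

*Proof.* By (R1), (R2), (11) and (P1), we have $d/2\le\mathcal O_1\le2d$ and $|\ell(b_k)\cdot\mathcal O|\ge n^{-5}$, except with probability $O(n^{-5})$. On this event,
$$
\psi(z')=F_0(\mathcal O/d)+F_1(\mathcal O/d)\operatorname{sgn}(\ell(b_k)\cdot\mathcal O).
$$
The integral $\frac2\pi\int_{n^{-10}}^{n^{10}}\sin(\theta a)\,d\theta/\theta$ is bounded uniformly in $a$. It equals $\operatorname{sgn}a+O(n^{-5})$ when $n^{-5}\le|a|\le Cn$. The frequencies $|\xi|>n$ contribute $O(n^{-7}\|\psi\|)$. This proves (a), and (b) is immediate.

Along the line $\xi/d+\theta\ell(b)$ the third coordinate is $\xi_3/d+\theta$. Hence the integral of $e^{-cm^2}$ over $|\theta|\le n^{10}$ is $O(d^{-1/2})$, and this bound does not depend on the first coordinate. For (c), combine it with $m\le|\xi|/\sqrt d+C\sqrt d|\theta|$ and $L\le\sqrt d$. For (d), combine it with $\ell(b)-\ell(-b)=(2b,0,0)$.

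Replacing $\psi$ by $\psi^-$ replaces $(F_0,F_1)$ by $(F_0\circ R,-F_1\circ R)$. Since $R\ell(-b)=-\ell(b)$, the substitution $(\xi,\theta)\mapsto(R\xi,-\theta)$ gives (e). ∎

Define the *reaction* to an extra neighbor in state $z$ by
$$
r_k^s(\psi,z)=\mathcal K_{\psi,b_k}\big[\omega\mapsto\phi_\omega(z)\Psi_k^s(\omega)\big].
$$
It is linear in $\psi$, and it is real when $\psi$ is real. By (11) and Lemma 1(c),
$$
|r_k^s(\psi,z)|+|\partial_yr_k^s(\psi,z)|\le C\|\psi\|/\sqrt d. \tag{13}
$$

For $i\in U_k$ and a given next agent $j\ne i$, the conditional expectation of $(g_{ij}-p_{ij})e^{\mathrm i\omega\cdot\mathcal O}$ is
$$
\frac{p_{ij}(1-p_{ij})\,\phi_\omega(z_i(0))\,\Psi_{k,j}(\omega)}{1+p_{ij}\phi_\omega(z_i(0))}=p_{ij}\,\phi_\omega(z_i(0))\,\Psi_{k,j}(\omega)\,(1+O(p)).
$$
Average over $j$, use $1/n\le p$, and apply Lemma 1(a),(c). This gives
$$
\mathbb E_k\big[\mathbb 1_{\{j\ne i,\,\sigma_j=s\}}(g_{ij}-p_{ij})\psi(z')\big]=\pi_k^s\,p_{\sigma_is}\,r_k^s(\psi,z_i(0))+O\big(\|\psi\|p^2/\sqrt d\big). \tag{14}
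$$

### A.3 The Law of the Observation

Put $\omega_0=C_0\sqrt{L/d}$, with $C_0$ a sufficiently large constant. By (11), $|\Psi_k^s(\omega)|\le n^{-20}$ when $\|\omega\|\ge\omega_0$. For $|\omega|\le\omega_0$ we have $m=\sqrt d|\omega|$ and $\|\phi_\omega\|\le C|\omega|$. For such $\omega$, define
$$
\Lambda_k^s(\omega)=\sum_{l=1}^np_{s\sigma_l}\phi_\omega(z_l(k)),\qquad \Xi_k^s(\omega,z)=\sum_{k'<k}\sum_{s'=\pm1}\pi_{k'}^{s'}\,p_{ss'}\,r_{k'}^{s'}(\phi_\omega,z),
$$
and $J_k^s(\omega)=\int e^{\Xi_k^s(\omega,z)}\nu(dz)$. By (R3), $|e^{\Lambda_k^s}|\le e^{-cm^2}$. By (13),
$$
|\Xi_k^s|+|\partial_y\Xi_k^s|\le C\tau m,\qquad |\Xi_k^s(\omega,z)-\Xi_k^s(\omega',z)|\le C\tau\sqrt d\,|\omega-\omega'|. \tag{15}
$$

**Lemma 2.** *W.h.p., for all $k\le k_\star$, $s=\pm1$ and $|\omega|\le\omega_0$,*
$$
\Psi_k^s=e^{\Lambda_k^s}J_k^s+O\Big(e^{-cm^2}\Big[\frac L{\sqrt n}\min\{1,d|\omega|\}+pm\Big]+n^{-20}\Big). \tag{16}
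$$

*Proof.* Fix $\omega$ and a set $\mathcal I$ as in (R1), with label $s$. For $i\in U_k^s$ put
$$
Z_i(k)=\exp\Big(\mathrm i\omega\cdot S_i(k)-\sum_{l\notin U_k}p_{il}\phi_\omega(z_l(k))-\Xi_k^s(\omega,z_i(0))\Big).
$$
Then $|Z_i|\le\bar Z:=Ce^{C\tau m^2}$. By (R2), $|Z_i-1|\le C\bar Z\min\{1,d|\omega|\}$. We show that
$$
B_k=\frac1{|U_k|}\sum_{i\in U_k\cap\mathcal I}(Z_i(k)-1)
$$
stays small. Note that $B_0=0$.

Write $\phi=\phi_\omega(z')$ and $e_i=(\Xi_{k+1}^s-\Xi_k^s)(\omega,z_i(0))$. The quantity $e_i$ is $\mathcal F_k$-measurable and is $O(p|\omega|/\sqrt d)$. For $i\neq j$,
$$
Z_i(k+1)=Z_i(k)(1+g_{ij}\phi)e^{-p_{ij}\phi-e_i}=Z_i(k)\Big[1+(g_{ij}-p_{ij})\phi-e_i+O\big((pg_{ij}+p^2)|\omega|^2\big)\Big].
$$
Thus $B_{k+1}-B_k$ has three parts.

1. Removing $j$ from the average has conditional mean zero and size $O(\bar Z\min\{1,d|\omega|\}/n)$.
2. The terms $(g_{ij}-p_{ij})\phi-e_i$ contribute conditional mean $O(\bar Zp^2|\omega|/\sqrt d)=O(\bar Zpm/n)$, by (14). Bernstein's inequality gives $|\sum_iZ_i(k)(g_{ij}-p_{ij})|\le C\bar Z\sqrt{dL}$, so this part has size $O(\bar Zm\sqrt L/n)$.
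3. The remainder is $O(\bar Zpm^2/n)$ when $j$ has at most $2d$ neighbors.

The size bounds in parts 2 and 3 fail with conditional probability below any prescribed power of $1/n$, if $C$ is large enough. The increments are always bounded by a fixed power of $n$, so truncating them has negligible effect. Azuma's inequality now gives
$$
|B_k|\le C\bar Z(1+m)\Big[\frac L{\sqrt n}\min\{1,d|\omega|\}+pm\Big]+n^{-25},
$$
again except with probability below any prescribed power of $1/n$. Take a union bound over $k$, the $O(n)$ sets $\mathcal I$, and a net of frequencies of mesh $n^{-30}$. Since $B_k$ is $O(n^3)$-Lipschitz in $\omega$, the bound holds for all $\omega$, with $n^{-24}$ in place of $n^{-25}$.

Taking logarithms in the product (10) yields
$$
\Psi_{k,i}=e^{\Lambda_k^s}\,Z_i(k)\,e^{\Xi_k^s(\omega,z_i(0))}\,e^{O(pm+pm^2)}.
$$
Average over $i\in U_k^s$. Summation by parts in $y_i(0)$, together with (15) and the bound on $B_k$, allows us to replace $Z_i$ by $1$. Summation by parts with (R1) then replaces the average of $e^{\Xi}$ by $J_k^s$, with error $O(\sqrt{L/n}\,me^{C\tau m})$. Finally, $|e^{\Lambda_k^s}|\le e^{-cm^2}$ absorbs $\bar Z$, $e^{C\tau m}$, $e^{Cpm^2}$ and the extra powers of $1+m$. ∎

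### A.4 Proof of Proposition 1

We measure the failure of sign symmetry by
$$
\Delta_k=\min\Big\{1,\ \sqrt p+\sqrt d|b_k|+\sup_{s,\omega}(1+m)\,|\Psi_k^s(\omega)-\Psi_k^s(R\omega)|\Big\},\qquad I_k=h\sum_{k'<k}\Delta_{k'}.
$$

**Step 1: nonlinear asymmetries are small.** Apply Lemma 1 to $\Psi_k^s$ and to $\phi_\omega(z)\Psi_k^s$. Use (e) to reflect, (d) to change $b_k$ into $-b_k$, and (b) to bound the remaining difference. Since $\phi_{R\omega}(-z)=\phi_\omega(z)$, we obtain
$$
|\mathbb E_k^s[\psi(z')-\psi(-z')]|\le CL\|\psi\|\Delta_k,\qquad |r_k^s(\psi,z)-r_k^s(\psi^-,-z)|\le\frac{CL\|\psi\|\Delta_k}{\sqrt d}. \tag{17}
$$
When $\Delta_k=1$, the first bound is trivial and the second follows from (13).

Sum the second bound over time, with $\psi=\phi_\omega$ and $\psi^-=\phi_{R\omega}$. The result is at most $Cm(L/\sqrt d)I_k$. Together with (15), this gives
$$
|\Xi_k^s(\omega,z)-\Xi_k^s(R\omega,-z)|\le\eta\,m\min\{1,I_k\}. \tag{18}
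$$

Next, let $\psi_\omega(z)=\sin(\omega_2x+\omega_3y)-(\omega_2x+\omega_3y)$. This function is odd, and $\|\psi_\omega\|\le C|\omega|^3$. Consider the sum $\sum_lp_{s\sigma_l}\psi_\omega(z_l(k))$.

By (R1), its initial value is $O(d|\omega|^3\sqrt{L/n})$. Azuma's inequality on a net gives the same bound for its martingale part, up to $n^{-20}$. By (17) and (R1), its drift at step $k$ is $O(p|\omega|^3(L\Delta_k+\sqrt{L/n}))$. The sum is therefore $O(m^3(\sqrt{L/(nd)}+LI_k/d))+n^{-20}$. It is also trivially $O(m^3/\sqrt d)$. Hence, w.h.p.,
$$
\Big|\sum_lp_{s\sigma_l}\psi_\omega(z_l(k))\Big|\le\eta\,m^3D_k+n^{-20}. \tag{19}
$$

**Step 2: proof of (9) and of the opinion bound.** We have
$$
\Lambda_k^s(\omega)-\Lambda_k^s(R\omega)=2\mathrm ie^{\mathrm i\omega_1}\Big[\sqrt d\,(\omega_2X_k^s+\omega_3Y_k^s)+\sum_lp_{s\sigma_l}\psi_\omega(z_l(k))\Big].
$$
The measure $\nu$ is symmetric, and $L/\sqrt n+p=o(\sqrt p)$. So (16), (18) and (19) give
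$$
|\Psi_k^s(\omega)-\Psi_k^s(R\omega)|\le e^{-cm^2}\big[Cm(M_k+\eta I_k)+\eta\sqrt p\big]+n^{-19}. \tag{20}
$$
By periodicity and the choice of $\omega_0$, this holds for all $|\omega|\le n^{11}$. Thus $\Delta_k\le\min\{1,CM_k+\eta I_k\}$, which is (9).

Let $F(u)=\chi(u)u_3/u_1$, so that $F\circ R=-F$. Up to $O(n^{-5})$,
$$
\mathbb E_k^s(W\mathbf y(k))_j=\tfrac12\int_{|\xi|\le n}\hat F(\xi)\big[\Psi_k^s(\xi/d)-\Psi_k^s(R\xi/d)\big]d\xi .
$$
By (20), this is $O((M_k+I_k)/\sqrt d+\eta\sqrt p)$. It is also $o(1)$. Indeed, activated neighbors contribute at most $4\tau d$ to $\mathcal O_3$, and the others contribute mean $O(d\sqrt{L/n})$ and variance at most $2d$. Hence it is at most $\eta D_k$ in absolute value.

**Step 3: the action bound.** Write $\ell=\ell(b_k)$ and $u=\sqrt d\,\theta$, and drop the indices $k,s$. The sine integral from Lemma 1, with (11), gives
$$
\mathbb E_k^sx'=\frac2\pi\int_{n^{-10}}^{\omega_0/|\ell|}\operatorname{Im}\Psi(\theta\ell)\,\frac{d\theta}\theta+O(n^{-5}).
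$$
The error in (16) contributes $O(L\log d/\sqrt n+p)$ to this integral. By (6), this is $o(\sqrt p)$. It remains to estimate $e^\Lambda J$ at $\theta\ell$.

Only $o(n)$ agents have moved, and $b_k=o(1)$. So (R1) gives
$$
\operatorname{Re}\Lambda=-\tfrac12\varsigma^2u^2(1+o(1)).
$$
For bounded $a$ we have $\sin(\theta b_k+\theta a)=\theta b_k+\sin(\theta a)+O(|b_k|\theta^3)$. Moreover, $\sum_lp_{s\sigma_l}=d(1+O(\sqrt{L/n}))$, and $\sqrt d|b_k|\sqrt{L/n}\le\eta D_k$. The last bound follows from $\sqrt d|b_k|\le CM_k$ and $\tau\sqrt{dL/n}\to0$. Using (19), we get
$$
\operatorname{Im}\Lambda=uH+O\big(\eta(u+u^3)D_k+n^{-20}\big).
$$

By (15), $|J-1|\le C\tau ue^{C\tau u}$. The complex conjugate of $J(\theta\ell(b_k))$ is $J(-\theta\ell(b_k))=J(R\theta\ell(-b_k))$. Compare both values with $J(\theta\ell(-b_k))$, using (15) for the first and (18) for the second. This gives $|\operatorname{Im}J|\le\eta ue^{C\tau u}D_k$.

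Finally, $|\sin(uH)|\le C(1+u)D_k$. Combining these estimates,
$$
\operatorname{Im}(e^\Lambda J)=e^{-\varsigma^2u^2/2}\sin(uH)+O\big(\eta ue^{-cu^2}D_k+n^{-19}\big).
$$
Now $\frac2\pi\int_0^\infty e^{-\varsigma^2u^2/2}\sin(uH)\,du/u=G(H)$, and the omitted ranges of $u$ contribute $O(n^{-5})$. Since $D_k\ge\sqrt p$, (8) follows. ∎

## Appendix B: Selection of a Pattern

Assume either case of Theorem 1. Let $\gamma>0$ be the larger gain and $\gamma'<\gamma$ the other one. Call the first $k_\star$ activated agents *early*. Let $\mathcal B$ be the set of early agents $j$ whose new action differs from $v_j$.

**Lemma 3.** *W.h.p., $|\mathcal B|=o(\tau n)$, and every agent that is not early has $o(\tau d)$ neighbors in $\mathcal B$, uniformly.*

*Proof.* **Step 1: the recursion.** Put $\bar G_k^s=\frac12\sum_{s'}(1+\mu ss')G(H_k^{s'})$. By (2), (8) and (R1), the drifts of $X_k^s$ and $Y_k^s$ are
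$$
h\bar G_k^s+O(h\eta D_k)\qquad\text{and}\qquad h\lambda\bar G_k^s+O(h\eta D_k). \tag{21}
$$
Their martingale increments are $O(h)$, and $h^2k_\star\le\tau p$. By Doob's inequality, the martingale parts are w.h.p. at most $\tau^{1/4}\sqrt p$ throughout.

Subtract these martingale parts from $X$ and $Y$, and redefine $H$, $M$ and $D$ accordingly. Each quantity changes by $o(\sqrt p)$, while $D_k\ge\sqrt p$. Thus (9) remains valid, and (21) now gives the actual increments.

Let $v^s$ be the value of $\mathbf v$ on community $s$, and put $V_k^s=v^sH_k^s$. In both cases of the theorem, (7) and (21) yield
$$
V_{k+1}^s-V_k^s=h\Big[\gamma G(V_k^s)+\frac{\gamma-\gamma'}2\big(G(V_k^{-s})-G(V_k^s)\big)\Big]+O(h\eta D_k). \tag{22}
$$
Initially $V_0^++V_0^-=2h|\Sigma|$, where $\Sigma$ is the relevant score in (5). Fix an arbitrarily small failure probability. By the central limit theorem, there is a constant $Q$ such that, outside an event of that probability,
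$$
V_0^++V_0^-\ge\sqrt p/Q,\qquad M_0\le Q\sqrt p .
$$
Constants may now depend on $Q$. Write $\underline V_k$ and $\overline V_k$ for the minimum and maximum of $V_k^\pm$.

**Step 2: both communities acquire the correct sign.** Fix $t_0$ and put $k_0=\lfloor t_0/h\rfloor$. By (9), (21) and Grönwall's inequality, $M_k+I_k=O(\sqrt p)$ for $k\le k_0$. Since $p\to0$, we may linearize (22). Up to errors $o(\sqrt p)$, the sum $V^++V^-$ is multiplied by $e^{G'(0)\gamma t_0}$, and the difference $V^+-V^-$ by $e^{G'(0)\gamma't_0}$.

Since $\gamma>\max\{\gamma',0\}$, a sufficiently large $t_0$ gives
$$
\underline V_{k_0}\ge\sqrt p,\qquad M_{k_0}+I_{k_0}\le C_1\underline V_{k_0}
$$
for some constant $C_1$.

**Step 3: growth.** Put $c_1=\frac12\min\{\gamma,(\gamma-\gamma')/2\}$. We prove by induction that, for a suitable constant $C_*$ and all $k_0\le k<k_\star$,
$$
M_k+I_k\le C_*\underline V_k,\qquad \underline V_{k+1}-\underline V_k\ge c_1hG(\overline V_k). \tag{23}
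$$

Without its error term, (22) increases the smaller coordinate by at least $2c_1hG(\overline V_k)$. It also preserves the order of the two coordinates, because $G$ is Lipschitz and $h\to0$. We have $G(a)\ge c\min\{1,a\}$ for $a\ge0$. So the first inequality in (23) makes the error $o(hG(\overline V_k))$, and the second inequality follows.

By (21), it follows that $M_{k+1}-M_k\le C_2(\underline V_{k+1}-\underline V_k)$. Hence $M_k\le(C_1+C_2)\underline V_k$. Then (9) gives $I_{k+1}-I_k\le C_3(\underline V_{k+1}-\underline V_k)$. For large $n$, the constants $C_2$ and $C_3$ do not depend on $C_*$, because $C_*$ enters only through the product $\eta C_*$. The choice $C_*=C_1+C_2+C_3$ closes the induction.

**Step 4: counting errors.** By (23), $\underline V$ grows geometrically until it reaches $1$, which takes $O(L/h)$ steps. It then increases by at least $ch$ per step. Put $k_1=\lceil\tau^{3/2}n\rceil$, so that $hk_1\ge L/\sqrt\tau$. Then $\underline V_k\ge cL$ for $k_1\le k\le k_\star$.

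At these times, (8) shows that the next agent joins $\mathcal B$ with conditional probability $o(1)$. Apply (13) and (14) to $\psi=\mathbb 1_{\{x\ne v^s\}}$. They show that the next agent both joins $\mathcal B$ and is adjacent to a given $i\in U_k$ with conditional probability $o(p)$. For $k<k_1$, these two probabilities are at most $1$ and $2p$.

The sums of the conditional probabilities are therefore $o(\tau n)$ and $o(\tau d)$. Apply (P3), a union bound over $i$, and $L=o(\tau d)$. Since the failure probability in Step 1 was arbitrary, the lemma follows. ∎

## Appendix C: Proof of Theorem 1

We return to the deterministic activation sequence. Put $(\mu_W,\mu_A)=(1,1)$ in case 1 and $(\mu_W,\mu_A)=(\mu,\rho\mu)$ in case 2. Then $\gamma=\lambda\mu_W+\varepsilon\kappa\mu_A$. Put $f(t)=\min\{t/n,1\}$.

**A reference trajectory.** Let $\vartheta_i(0)=0$. If $i$ is active at time $t$, let
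$$
\vartheta_i(t+1)=\lambda+(1-\lambda)\mu_W\bar\vartheta(t),
$$
and otherwise leave $\vartheta_i$ unchanged. These numbers are deterministic and lie in $[0,1]$. For agents that have been active, induction gives $\vartheta_i\ge\lambda$ if $\mu_W\ge0$, and $\vartheta_i\le\lambda$ if $\mu_W<0$. In either case,
$$
\mu_W\bar\vartheta(t)+\varepsilon\kappa\mu_Af(t)\ge\gamma f(t). \tag{24}
$$
The maximum distance of the $\vartheta_i$ from $\vartheta^*=\lambda/(1-(1-\lambda)\mu_W)$ never increases, and it contracts by a factor $1-\lambda$ every $T$ steps.

Let $\hat z_i(t)=z_i(0)$ until $i$ has been active, and $\hat z_i(t)=v_i(1,\vartheta_i(t))$ afterwards. W.h.p., for all $i$ and $t$,
$$
v_i(W\hat{\mathbf y}(t))_i=\mu_W\bar\vartheta(t)+O(\sqrt{L/d}),\qquad v_i(A\hat{\mathbf x}(t))_i=\mu_Af(t)+O(\sqrt{L/d}). \tag{25}
$$
To see this, fix either of the two possible signs of $\mathbf v$. Given $\sigma_i$, the triples $(\sigma_l,z_l(0),g_{il})$, $l\neq i$, are independent. Bernstein's inequality and a union bound give (25) for $t\le nT$. They also show that all degrees are $d(1+O(\sqrt{L/d}))$. After time $nT$, the reference trajectory changes by at most $2(1-\lambda)^n$, so (25) persists.

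**The early agents.** By (R2), the early agents have total weight $O(\tau)$ in each row of $W$ and of $A$. Together with (25), this shows that $(W\mathbf y)_j=O(\tau)$ when an early agent $j$ is first activated. Hence $|y_j-\hat y_j|=O(\tau)$ after that activation, unless $j\in\mathcal B$.

At a time $t\ge k_\star$, call an early agent *stale* if it has not been activated a second time. Consider
$$
\sum_{j\text{ stale}}(w_{ij}+a_{ij})\big(|x_j-\hat x_j|+|y_j-\hat y_j|\big).
$$
This sum is $O(\tau)$ for every $i$. By Lemma 3, it is $o(\tau)$ for every $i$ that is not early. Let $E$ bound this sum plus the errors in (25), for the agents that can be active. We can take $E=o(\tau)$ for $k_\star\le t<n$, and a larger $E=O(\tau)$ for $t\ge n$.

**No further errors.** We claim that every agent activated at a time $t\ge k_\star$ chooses $x_i=v_i$ and then satisfies $|y_i-\hat y_i|\le E/\lambda$. Suppose that this holds before time $t$, and let $i$ be active. By (24) and (25),
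$$
v_i\delta_i(\mathbf z(t))\ge\gamma f(t)-CE>0.
$$
The last inequality holds because $f(t)\ge\tau/2$ during the first pass and $f(t)=1$ afterwards. Thus $i$ chooses $v_i$. Its new opinion differs from the reference value by at most $(1-\lambda)(E+E/\lambda)\le E/\lambda$. This proves the claim.

Hence $\mathbf x(t)=\mathbf v$ for all $t\ge n+T$. From then on, $\|\mathbf y(t)-\mathbf y^{\mathbf v}\|_\infty$ contracts by a factor $1-\lambda$ every $T$ steps. The estimates above give $v_i\delta_i\ge\gamma-O(\tau)$ for every $i$ and $t\geq n$, so the limit is strict. They also give $v_iy_i^{\mathbf v}=\vartheta^*+O(\tau)$. The statement about volumes follows from Fubini's theorem and Markov's inequality. ∎

## Appendix D: Proof of Theorem 2

Number the agents in their order of activation, and put $\mathbf s_j=(1,\sigma_j)^\top$. For the state after $q$ passes, define the partial sums
$$
P_q(k)=\frac1n\sum_{j\le k}x_j\mathbf s_j,\qquad Q_q(k)=\frac1n\sum_{j\le k}y_j\mathbf s_j .
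$$
It suffices to prove that $\max_k(|P_q(k)|+|Q_q(k)|)=o(1)$ w.h.p. for each fixed $q$. This holds for $q=0$ by Hoeffding's inequality. Assume it for $q-1$, and write $P=P_q$ and $Q=Q_q$.

During pass $q$, agent $j$ sees the new states of the agents $l<j$ and the old states of the agents $l>j$. Given the labels, apply (P2) to the two strictly triangular parts of $(g_{jl}-p_{jl})$. Both have norm $o(d)$, and all degrees are $d(1+o(1))$. Therefore, when $j$ is activated,
$$
(W\mathbf y)_j=\mathbf s_j^\top\operatorname{diag}(1,\mu)\,Q(j-1)+e_j,\qquad (A\mathbf x)_j=\mathbf s_j^\top\operatorname{diag}(1,\rho\mu)\,P(j-1)+e'_j,
$$
where $\frac1n\sum_j(|e_j|+|e_j'|)=o(1)$.

Put $N=Q-\lambda P$ and $\mathcal J_k=\frac1n\sum_{j<k}(|P(j)|+|N(j)|)$. By (2),
$$
|N(k)|\le C\mathcal J_k+o(1). \tag{26}
$$
Let $\Gamma=\operatorname{diag}(\gamma_{\rm c},\gamma_{\rm p})$, which is negative definite. The discriminant of agent $j$ is
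$$
\delta_j=\mathbf s_j^\top\Gamma P(j-1)+O\big(|N(j-1)|+|e_j|+|e_j'|\big),
$$
and its new action satisfies $x_j\delta_j=|\delta_j|$. Summing the increments of $P^\top\Gamma P$ gives
$$
-P(k)^\top\Gamma P(k)+\frac2n\sum_{j\le k}|\mathbf s_j^\top\Gamma P(j-1)|\le\frac Cn\sum_{j<k}|N(j)|+o(1). \tag{27}
$$

In each block of $\lfloor\sqrt n\rfloor$ consecutive agents, $P$ changes by $o(1)$. W.h.p., each label occupies at least a third of every such block. The second term of (27) is therefore at least $\frac cn\sum_{j<k}|P(j)|-o(1)$.

Combining this with (26) and (27) gives $\mathcal J_k\le\frac Cn\sum_{j<k}\mathcal J_j+o(1)$. By Grönwall's inequality, $\mathcal J_n=o(1)$. Now (26) gives $N=o(1)$ and (27) gives $P=o(1)$, uniformly in $k$. This completes the induction. ∎
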